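# When Do Wide Neural Networks Have Connected Decision Regions?

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantees that a neural network has connected decision regions concern pyramidal architectures, in which no layer is wider than the input. Experiments suggest that much wider classifiers also have connected, and even simply connected, regions. We prove this for deep networks at and near a Gaussian initialization, with inputs on the sphere in $\mathbb R^d$ and widths starting at $d$ times a polylogarithmic factor. If an explicit number $\rho$ attached to the network is less than $e^2$, then with probability $1-e^{-cd}$ every decision region is connected and its homotopy groups vanish up to dimension $cd$. This holds simultaneously for all weights within a distance of nearly $\sqrt d$ from the initialization, a radius that is optimal up to logarithmic factors. Under the standard initialization, the condition holds at every depth for sigmoid, tanh, softplus, GELU and SiLU. For tanh networks without biases we obtain a necessary and sufficient condition: the regions are connected at every depth exactly when the gain is at most one.

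## 1 Introduction

A deep classifier divides its input space into one region per class, and little has been proved about the shape of these regions. The simplest question is whether each region comes in one piece. The answer bears on adversarial examples, which could either occupy isolated pockets or be joined to ordinary inputs by paths of constant label. Three lines of work are relevant: constraints imposed by the architecture, experiments on trained classifiers, and the geometry of random functions.

The first line concerns narrow networks. Nguyen et al. (2018) proved connectivity for pyramidal networks with activations such as leaky ReLU. Le and Phung (2019) asked what happens for commonly used activations, including sigmoid, tanh and softplus. Their conditions on the weights keep the pyramid and add sign constraints. Beise et al. (2021) showed that all components are unbounded when the width is at most the input dimension, and Ren and Lim (2026) studied linking obstructions at that width. One extra neuron already permits disconnected regions. For wider networks there are worst-case bounds on Betti numbers (Bianchini and Scarselli, 2014; Gharesifard, 2026), but such bounds cannot give connectivity.

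The second line suggests that wide networks have connected regions anyway. Fawzi et al. (2018) found constant-label paths between pairs of images, and Swaminathan and Akgün (2026) reported evidence of simple connectivity. Vrabel et al. (2024) observed connecting paths in untrained networks as well. They conjectured that two random inputs with similar predictions are connected with high probability, and supported this with a percolation heuristic. A statement about random pairs, however, cannot exclude pockets of exponentially small volume.

The third line counts critical points of isotropic Gaussian fields by height and index (Bray and Dean, 2007; Auffinger and Ben Arous, 2013). An untrained network of infinite width is such a field, and the exponent in our Proposition 11 is an upper bound for the corresponding exponent of Auffinger and Ben Arous. We borrow two further ideas from spin glasses: controlling the Hessian spectrum at all points at once (Subag, 2021), and excluding approximate critical points as well as exact ones (Huang and Sellke, 2023). These works do not cover networks of finite width or with trained weights.

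In this paper we prove that entire decision regions of wide deep networks are connected. To our knowledge no such guarantee was available. Our results are as follows.

- If the number $\rho$ of Definition 1 is less than $e^2$, all decision regions are connected, simply connected, and in fact $\lfloor cd\rfloor$-connected, throughout a large ball of weights (Theorem 12).
- The condition holds for the usual smooth activations at every depth (Corollary 13). Under a conditioning assumption, the ball contains the whole gradient flow trajectory to zero loss (Corollary 14).
- The radius of the ball is optimal up to logarithmic factors (Proposition 15). For tanh, connectivity at all depths has an exact threshold in the gain (Theorem 16).

## 2 Related Background

### 2.1 Feedforward Neural Networks

Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^d$. There are $M\ge2$ classes and $L\ge2$ layers, and each hidden layer has width $n$. Given a gain $g>0$ and a bias scale $\beta\ge0$, set
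$$h_0=gx,\qquad z_k=W_kh_{k-1}+\beta b_k\quad(1\le k\le L),\qquad h_k=\frac{g}{\sqrt n}\,\sigma(z_k)\quad(1\le k<L).$$
The output is $z_L\in\mathbb R^M$, and $\Phi=h_{L-1}$ is the feature map. The vector $\theta$ lists all entries of the $W_k$ and $b_k$. Its initial value $\theta_0$ is standard Gaussian.

This is the parametrization of Jacot et al. (2018). It describes inputs of norm $\sqrt d$ and initial weights of variance $g^2/\text{fan-in}$, so $g=1$ is the standard initialization.

### 2.2 Activation Functions

Throughout, $\sigma$ is smooth and not affine, and each of its derivatives of order at least one is bounded. Examples are the sigmoid $1/(1+e^{-t})$, tanh, softplus $\log(1+e^t)$, GELU $t\,\mathbb P(N(0,1)\le t)$, and SiLU $t/(1+e^{-t})$.

We use the mean-field recursions of Poole et al. (2016) and Daniely et al. (2016). Let $\xi_1(t)=g^2t+\beta^2$ and $q_k=\xi_k(1)$, and put
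$$\xi_{k+1}(t)=g^2\,\mathbb E[\sigma(Z)\sigma(Z')]+\beta^2,$$
where $Z,Z'$ are centered Gaussians with variance $q_k$ and covariance $\xi_k(t)$. By the Hermite expansion of $\sigma$, the function $\xi=\xi_L-\beta^2$ is a power series with nonnegative coefficients. Infinitely many are positive, since $\sigma$ is not a polynomial.

**Definition 1 (Roughness).** Let $\mathbb E_k$ denote expectation under $N(0,q_k)$. Set $A_1=g^2$, $B_1=0$ and
$$A_{k+1}=g^2A_k\,\mathbb E_k\sigma'^2,\qquad B_{k+1}=g^2\big(B_k\,\mathbb E_k\sigma'^2+A_k^2\,\mathbb E_k\sigma''^2\big).$$
Write $A=A_L$ and $B=B_L$, which are both positive. The *roughness* of the network is
$$\rho=\frac BA=\sum_{k=1}^{L-1}A_k\,\frac{\mathbb E_k\sigma''^2}{\mathbb E_k\sigma'^2}.$$

### 2.3 Gaussian Vectors and Random Matrices

A $\kappa$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\kappa t$ with probability at most $2e^{-t^2/2}$. We also use the Bernstein and Sudakov–Fernique inequalities (Vershynin, 2018), as well as Wigner's theorem, eigenvalue interlacing and the Hoffman–Wielandt inequality (Anderson et al., 2010).

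Let $\nu$ be the semicircle law on $[-2,2]$. It satisfies $\int\log|2-r|\,d\nu(r)=\frac12$, and its Stieltjes transform has modulus at most one. Hence, for $\eta>0$,
$$U_\eta(t)=\tfrac12\int\log\big((r-t)^2+\eta^2\big)\,d\nu(r)$$
is 1-Lipschitz in $t$, and $U_\eta(2)\to\frac12$ as $\eta\to0$.

### 2.4 Connectivity of Decision Regions

**Definition 2 (Decision region, $r$-connected).** The decision region of class $m$ is
$$C_m=\{x\in\mathbb S: z_{L,m}(x)>z_{L,j}(x)\text{ for all }j\ne m\}.$$
A space is *$r$-connected* if it is nonempty and every continuous map into it from a sphere of dimension at most $r$ extends over the ball.

Thus 0-connected means path-connected and 1-connected means simply connected. If the network accepts all nonzero inputs and normalizes them, its regions are the cones over the $C_m$ with the origin removed. They have the same connectivity.

For comparison, we recall the guarantee for pyramidal networks.

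**Theorem 3 (Nguyen et al., 2018).** *Suppose that the hidden widths satisfy $d\ge n_1\ge\dots\ge n_{L-1}$, the hidden weight matrices have full rank, and the activations are increasing homeomorphisms of $\mathbb R$. Then each decision region in $\mathbb R^d$ is connected.*

## 3 Main Theoretical Results

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. Put $p=d-1$. The spherical gradient $\nabla_{\mathbb S}f$ at $x$ is the projection of $\nabla f$ onto $x^\perp$. The spherical Hessian is
$$H_f=\nabla^2f|_{x^\perp}-\langle x,\nabla f\rangle I.$$

**Asymptotics.** We fix $L,M,g,\beta,\sigma$, and the constants $C,c>0$ depend only on them. With $\Lambda=\log n$, we let $n\to\infty$ subject to
$$\Lambda^K\le d\le n/\Lambda^K.\tag{1}$$
Set
$$\tau=\Lambda^{-K/2},\qquad\delta=\sqrt\tau,\qquad\mathcal B=\{\theta:\|\theta-\theta_0\|\le\tau\sqrt d\}.$$
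Note that $\sqrt d\le\tau\sqrt n$. We write $X\lesssim Y$ if $|X|\le\Lambda^CY$ with $C$ independent of $K$. The constant $K$ is chosen last, so large that the positive powers of $\tau$ below dominate all these factors.

**Uniform estimates.** With probability $1-e^{-cn}$, all $W_k$ and $b_k$ have norm at most $C\sqrt n$ throughout $\mathcal B$. We work on this event. When conditioning on some layers, we use only the part of the event that concerns those layers. On it, $h_k$, $\partial h_k/\partial x$ and $\partial z_j/\partial z_k$ have norm at most $C$.

Our random estimates at $\theta_0$ are indexed by points, directions and $d$-sparse unit vectors. These index sets have $n^{-C}$-nets of size $n^{O(d)}$, and the estimated quantities are $n^{O(1)}$-Lipschitz in the index. So an estimate that fails with probability at most $e^{-d\Lambda^2}$ at each index holds at all indices, up to an additive $1/n$, with probability at least $1-e^{-d}$. We then say that it holds *uniformly*.

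**Scalar outputs.** For a unit vector $\lambda\in\mathbb R^M$ put
$$f=\langle\lambda,z_L\rangle=\langle a,\Phi\rangle+\beta\langle\lambda,b_L\rangle,\qquad a=W_L^\top\lambda.$$
At $\theta_0$, the vector $a$ is standard Gaussian and independent of the hidden layers. For a hidden layer $k$, let $J_k=\partial z_k/\partial x$, with rows $J_{k,i}$, and let $y_k=\partial f/\partial h_k$. Then $y_k=Q_ka$, where $Q_k$ depends only on the hidden layers and $\|Q_k\|\le C$.

Unmarked quantities are evaluated at $\theta_0$. A tilde denotes the value at $\theta\in\mathcal B$, and $\Delta$ denotes the difference between the two.

**Spread vectors.** For $v\in\mathbb R^n$ let $\|v\|_*=\max_{|I|=d}\|v_I\|/\sqrt d$. We call $v$ *spread* if $\|v\|_*\lesssim1$. Separating the $d$ largest coordinates gives $v=v'+v''$, where $\|v'\|_\infty\le\|v\|_*$ and $v''$ is $d$-sparse with $\|v''\|\le\sqrt d\,\|v\|_*$. Similar splittings appear in Allen-Zhu et al. (2019). In particular,
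$$\|e\odot v\|\le\|v\|_*\big(\|e\|+\sqrt d\,\|e\|_\infty\big).\tag{2}$$
By concentration and a union bound over $I$, a centered Gaussian vector with covariance at most $CI$ is spread outside an event of probability $e^{-d\Lambda^2}$.

### 3.2 Theoretical Results

We begin with a deterministic criterion. Regions are highly connected if every critical point of nonpositive height has many directions of ascent.

**Lemma 4.** *Let $r\ge M$ and $r\le p$. Suppose that, for every unit $\lambda$, the Hessian $H_f(x)$ has at least $r$ positive eigenvalues whenever $\nabla_{\mathbb S}f(x)=0$ and $f(x)\le0$. Then every $C_m$ is $(r-M)$-connected.*

*Proof.* Put $\phi_j=z_{L,m}-z_{L,j}$ for $j\ne m$. For a probability vector $\mu$, the function $\phi_\mu=\sum_j\mu_j\phi_j$ is a positive multiple of some $f$. By compactness, there is $\eta>0$ such that the hypothesis extends to all critical points of all $\phi_\mu$ of height at most $\eta$.

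Consider the soft minimum $\phi=-N^{-1}\log\sum_je^{-N\phi_j}$. At a given point take $\mu_j\propto e^{-N\phi_j}$. Then
$$\phi\le\min_j\phi_j\le\phi_\mu\le\phi+N^{-1}\log M,\qquad\nabla_{\mathbb S}\phi=\nabla_{\mathbb S}\phi_\mu.$$
Also, $H_\phi-H_{\phi_\mu}$ is $-N$ times the $\mu$-covariance of the gradients $\nabla_{\mathbb S}\phi_j$, which has rank at most $M-2$. So for large $N$, every critical point of $\phi$ with $\phi\le0$ has at least $r-M+2$ positive Hessian eigenvalues. This property is open in $C^2$. Choose a nearby Morse function $\hat\phi<\phi$ that has the property and has $0$ as a regular value.

By Morse theory (Milnor, 1963), $\mathbb S$ is obtained up to homotopy from $P=\{\hat\phi\ge0\}$ by attaching cells of dimension at least $r-M+2$. Hence $P$ is $(r-M)$-connected. We have $P\subset C_m$, and any given compact subset of $C_m$ lies in $P$ once $N$ is large and $\hat\phi$ is close to $\phi$. The claim follows. ∎

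The next two lemmas show that moving the weights inside $\mathcal B$ barely changes the first two derivatives of $f$.

**Lemma 5.** *Uniformly in $x$, $\lambda$ and unit $u$, and for all $\theta\in\mathcal B$, the vectors $\tilde J_ku$ and $\tilde y_k$ are spread. Moreover, $\|\Delta z_k\|\le C\tau\sqrt d$ and $\|\Delta J_k\|_F\lesssim\tau d$.*

*Proof.* Given the earlier layers, $J_ku=W_k\partial_uh_{k-1}$ is Gaussian with bounded covariance. The same is true of $y_k=Q_ka$ given the hidden layers. Both are therefore spread.

The bound on $\Delta z_k$ follows by induction from
$$\Delta z_k=(\Delta W_k)h_{k-1}+\tilde W_k\Delta h_{k-1}+\beta\Delta b_k.$$
So $\Delta\sigma'(z_k)$ has Euclidean norm at most $C\tau\sqrt d$, and its entries are bounded. Apply (2) to the recursions
$$J_{k+1}u=\tfrac g{\sqrt n}W_{k+1}\big(\sigma'(z_k)\odot J_ku\big),\qquad y_{k-1}=\tfrac g{\sqrt n}W_k^\top\big(\sigma'(z_k)\odot y_k\big).$$
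Induction gives $\|\Delta J_ku\|\lesssim\sqrt d$ and $\|\Delta y_k\|\lesssim\sqrt d$, so the perturbed vectors are spread.

Since $J_ku$ is spread for every $u$, each row of $J_k$ has norm $\lesssim\sqrt d$. Thus $\|\operatorname{diag}(\Delta\sigma'(z_k))J_k\|_F\lesssim\tau d$, and the first recursion gives the last claim. ∎

**Lemma 6.** *Uniformly in $x$ and $\lambda$, and for all $\theta\in\mathcal B$,*
$$|\Delta f|+\|\Delta\nabla f\|\lesssim\tau\sqrt d,\qquad\|\Delta H_f\|_F\lesssim\tau d.$$

*Proof.* Call matrices $T_1,\dots,T_n$ *tame* if
$$\Big\|\sum_ie_iT_i\Big\|_F\lesssim\sqrt{nd}\,\|e\|\ \text{ for all }e,\qquad\Big\|\sum_ie_iT_i\Big\|_F\lesssim d\,\|e\|\ \text{ for $d$-sparse }e.$$
We have $\|\tilde J_k\|\le C\sqrt n$, and by Lemma 5 any $d$ rows of $\tilde J_k$ form a matrix of norm $\lesssim\sqrt d$. Hence the outer products $\tilde J_{k,i}\tilde J_{k,i}^\top$ are tame.

For a fixed vector $e$, the chain rule gives
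$$\nabla^2\langle e,h_k\rangle=\frac g{\sqrt n}\sum_{j\le k}J_j^\top\operatorname{diag}\Big(\sigma''(z_j)\odot\frac{\partial\langle e,h_k\rangle}{\partial h_j}\Big)J_j.\tag{3}$$
Therefore
$$\|\nabla^2\langle e,h_k\rangle\|_F\lesssim\sqrt d\,\|e\|.\tag{4}$$

We show by induction that the matrices $\nabla^2z_{k,i}$ are tame. They vanish for $k=1$. Since $\nabla^2\langle e,z_{k+1}\rangle=\nabla^2\langle W_{k+1}^\top e,h_k\rangle$, the first tameness bound follows from (4). For a fixed unit $e$, the Frobenius norm of this matrix is a seminorm of the standard Gaussian vector $W_{k+1}^\top e$. Its Lipschitz constant is $\lesssim\sqrt d$. Its second moment is $\sum_i\|\nabla^2h_{k,i}\|_F^2$, which is $\lesssim d^2$ by tameness in layer $k$. Concentration gives the second bound uniformly over sparse $e$.

Now let $\partial$ stand for either $\partial_u$ or $\nabla^2$. Unrolling the recursion for $\Delta\partial z_k$ gives
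$$\Delta\partial f=\sum_{k=0}^{L-1}\partial\langle e_k,h_k\rangle+\frac g{\sqrt n}\sum_{k=1}^{L-1}\sum_i\tilde y_{k,i}R_{k,i}.$$
Here $e_k=(\Delta W_{k+1})^\top\partial\tilde f/\partial\tilde z_{k+1}$ is held constant under $\partial$, and $\|e_k\|\le C\tau\sqrt d$. The first sum is thus $\lesssim\tau\sqrt d$ for $\partial_u$, and by (4) it is $\lesssim\tau d$ for $\nabla^2$. In the second sum we split $\tilde y_k=y'+y''$ as in Section 3.1.

For $\partial_u$ we have $R_{k,i}=\Delta\sigma'(z_{k,i})(J_ku)_i$. The part $y'$ contributes $\lesssim\tau\sqrt d$ by Cauchy–Schwarz. The part $y''$ contributes $\lesssim d/\sqrt n\le\tau\sqrt d$, because $J_ku$ is spread.

For $\nabla^2$ we have
$$R_{k,i}=\Delta\sigma'(z_{k,i})\nabla^2z_{k,i}+\Delta\sigma''(z_{k,i})J_{k,i}J_{k,i}^\top+\sigma''(\tilde z_{k,i})\,\Delta\big(J_{k,i}J_{k,i}^\top\big).$$
By the sparse tameness bound, $y''$ contributes $\lesssim d^{3/2}/\sqrt n\le\tau d$. By the general bound, $y'$ contributes $\lesssim\tau d$ through the first two terms. Through the third it contributes $\lesssim\|\Delta J_k\|_F(\|J_k\|+\|\tilde J_k\|)/\sqrt n\lesssim\tau d$.

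Finally, $\|\Delta H_f\|_F\le\|\Delta\nabla^2f\|_F+\sqrt p\,\|\Delta\nabla f\|$ and $|\Delta f|\le\|\Delta z_L\|$. ∎

We turn to the initial network. Its Hessian will turn out to be close to a semicircular matrix minus a scalar $s(x)$, which we now define. Put
$$\psi_1=gW_1x,\qquad\Psi_k=\frac g{\sqrt n}\big(\sigma'(z_k)\odot\psi_k-A_k\sigma''(z_k)\big),\qquad\psi_{k+1}=W_{k+1}\Psi_k,$$
and let $\Psi=\Psi_{L-1}$ and $s=\langle a,\Psi\rangle$.

We also need to remove the constant part of $f$. Draw $\lceil\Lambda\rceil$ auxiliary standard Gaussian vectors in $\mathbb R^n$, independent of each other and of $\theta_0$. Substitute each for $W_1x$, and let $\bar\Phi$ be the average of the resulting feature vectors. It does not depend on $x$. Set
$$V(x)=\Psi(x)-\Phi(x)+\bar\Phi.$$

**Lemma 7.** *Uniformly in $x,x'\in\mathbb S$ and unit $u\perp x$,*
$$\langle\Phi(x),\Phi(x')\rangle=\xi(\langle x,x'\rangle)+o(1),\qquad\|\partial_u\Phi\|^2=A+o(1),\qquad\|V\|^2\le B+o(1).$$
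*The averages over $i$ of $\sigma'(z_{k,i})^2$ and $\sigma''(z_{k,i})^2$ differ from $\mathbb E_k\sigma'^2$ and $\mathbb E_k\sigma''^2$ by $\lesssim\tau$.*

*Proof.* Consider $z_k(x)$, $z_k(x')$, $J_ku$, $\psi_k$ and the auxiliary pre-activations. Given the earlier layers, their $i$-th coordinates form independent, identically distributed centered Gaussian tuples. Each entry of the conditional covariance in the next layer is, up to the bias term, an average of $n$ independent subexponential variables. By Bernstein's inequality it differs from its conditional mean by $\lesssim\sqrt{d/n}\le\tau$. By Gaussian interpolation, that mean is a locally Lipschitz function of the current covariance. So all covariances, and the two averages in the statement, follow their limiting recursions with error $\lesssim\tau$.

This gives the first formula. It also gives the second, because in the limit a coordinate of $J_ku$ has variance $A_k$ and is independent of the same coordinate of $z_k(x)$.

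For the third, let $Z,\psi,Z'$ be limiting coordinates of $z_k(x)$, $\psi_k$ and one auxiliary pre-activation. We claim that
$$\mathbb E[Z\psi]=A_k,\quad\mathbb E[Z'\psi]=0,\quad\mathbb E\psi^2=A_k+B_k,\quad\mathbb E[ZZ']=q_k-\gamma_k\ge0\ \text{ with }\gamma_k\le A_k.$$
This is clear for $k=1$. Put $Y=\sigma'(Z)\psi-A_k\sigma''(Z)$. Gaussian integration by parts gives
$$\mathbb E[Y\sigma(Z)]=A_k\mathbb E_k\sigma'^2,\qquad\mathbb E[Y\sigma(Z')]=0,\qquad\mathbb EY^2=(A_k+B_k)\mathbb E_k\sigma'^2+A_k^2\,\mathbb E_k\sigma''^2.$$
Write $Z$ and $Z'$ as a common Gaussian plus independent parts of variance $\gamma_k$. Conditioning on the common part shows that $\mathbb E[\sigma(Z)\sigma(Z')]\ge0$. The Gaussian Poincaré inequality gives $\gamma_{k+1}\le g^2\gamma_k\mathbb E_k\sigma'^2$. This proves the claim.

Two distinct auxiliary inputs have the same limiting covariance as $Z$ and $Z'$. Hence
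$$\|V\|^2=(A+B)-2A+\gamma_L\big(1+1/\lceil\Lambda\rceil\big)+o(1)\le B+o(1).\qquad∎$$

The network depends on $x$ only through $w=W_1x\in\mathbb R^n$. Let $D$ denote differentiation with respect to $w$, and let $G$ be the $n\times p$ matrix of $W_1$ restricted to $x^\perp$. Then
$$\nabla_{\mathbb S}f=G^\top Df,\qquad H_f=G^\top(D^2f)\,G-\langle w,Df\rangle I.\tag{5}$$
For fixed $x$, the matrix $G$ is standard Gaussian and independent of $(w,Df,D^2f,a,\Psi,V)$.

**Lemma 8.** *Let $\zeta$ be a coordinate of $z_k$, or let $\zeta=f$ and $k=L$. Uniformly in $x$,*
$$\|D\zeta\|^2-A_k\lesssim\tau,\qquad\|D^2\zeta\|_F^2-B_k\lesssim\tau,\qquad\|D^2\zeta\|\lesssim\tau.$$
*Moreover, $\operatorname{tr}D^2f-\langle w,Df\rangle+s\lesssim\tau\sqrt d$.*

*Proof.* The case $k=1$ is immediate. In layer $k+1$ we have $\zeta=\langle e,h_k\rangle+\text{const}$, where $e$ is standard Gaussian and independent of the earlier layers. Formula (3) holds for $D^2\zeta$ with $J_j$ replaced by $Dz_j$, which has norm at most $C$. The vectors $\partial\zeta/\partial h_j$ are Gaussian with bounded covariance, so their entries are $\lesssim\sqrt d$. This gives $\|D^2\zeta\|\lesssim\sqrt{d/n}\le\tau$.

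Both $\|D\zeta\|$ and $\|D^2\zeta\|_F$ are $C/\sqrt n$-Lipschitz in $e$. Their second moments are
$$\frac{g^2}n\sum_i\sigma'(z_{k,i})^2\|Dz_{k,i}\|^2\quad\text{and}\quad\frac{g^2}n\sum_i\big\|\sigma'(z_{k,i})D^2z_{k,i}+\sigma''(z_{k,i})Dz_{k,i}Dz_{k,i}^\top\big\|_F^2.$$
The cross terms in the second sum are $\lesssim\tau$ by the operator norm bound. By induction and Lemma 7, these moments differ from $A_{k+1}$ and $B_{k+1}$ by $\lesssim\tau$. Concentration completes the induction.

Unrolling the definition of $s$ gives
$$s=\langle w,Df\rangle-\frac g{\sqrt n}\sum_kA_k\langle y_k,\sigma''(z_k)\rangle.$$
The last expression in the lemma therefore equals
$$\frac g{\sqrt n}\sum_{k,i}y_{k,i}\,\sigma''(z_{k,i})\big(\|Dz_{k,i}\|^2-A_k\big).$$
This is the inner product of $a$ with an independent vector of norm $\lesssim\tau$, so it is $\lesssim\tau\sqrt d$ uniformly. ∎

**Lemma 9.** *Fix $\lambda$. Uniformly in $x$, we can write $H_f=X+E-sI$ with $X$ and $E$ symmetric, $\operatorname{rank}E\le Ld/\Lambda^2$ and $\|E\|\le n^C$, so that the spectral measure of $X/\sqrt{Bp}$ is within $o(1)$ of $\nu$ in the 1-Wasserstein distance.*

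*Proof.* Fix $x$. In formula (3) for $D^2f$, separate the $\lfloor d/\Lambda^2\rfloor$ largest coordinates of each spread vector $y_k$. This gives $D^2f=S+S'$ with
$$\|S\|\lesssim n^{-1/2},\qquad\operatorname{rank}S'\le Ld/\Lambda^2,\qquad\|S'\|_F\lesssim\tau.$$
Thus $\operatorname{tr}S'\lesssim\tau\sqrt d$ and $\|S\|_F^2=B+o(1)$. Put $E=G^\top S'G$. By (5) and Lemma 8, the remaining matrix $X$ equals
$$X_0=G^\top SG-(\operatorname{tr}S)I$$
up to a multiple $o(\sqrt d)$ of the identity.

We condition on $S$ and use the moment method, as Bai and Yin (1988) did for scalar $S$. Wick's formula expands $\mathbb E\operatorname{tr}X_0^j$ over pairings of the $2j$ entries of $G$, with no pair inside a single factor $X_0$. A pairing contributes
$$p^\alpha\prod_{i=1}^b\operatorname{tr}S^{j_i},\qquad j_i\ge2,\quad\sum_ij_i=j,\quad\alpha+b\le j+1.$$
The last inequality holds because the free row and column indices form a connected graph with at most $j$ edges. After division by $p^{1+j/2}$, the contribution is $O\big((\sqrt p\,\|S\|)^{j-2b}\big)$. This tends to zero unless every $j_i$ equals 2. The remaining pairings are exactly those of a Gaussian orthogonal matrix with off-diagonal variance $\|S\|_F^2$. So the mean spectral measure of $X_0/\sqrt{Bp}$ converges to $\nu$, with all moments.

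We have $\mathbb E\|SG\|\le\|S\|_F+\sqrt p\,\|S\|$. By concentration, $\|SG\|\le C$ outside an event of probability $e^{-2d\Lambda^2}$. Where this bound holds, $G\mapsto X_0$ is $2C$-Lipschitz in Frobenius norm. By Hoffman–Wielandt, the normalized spectral measure is then $O(1/p)$-Lipschitz in Wasserstein distance.

Real-valued Lipschitz functions extend from this set to all $G$. Concentration of linear statistics, together with the bounded second moment, shows that the distance to $\nu$ tends to zero in probability. Concentration of the distance itself then makes it $o(1)+O(\Lambda/\sqrt d)$ with the required probability. At a point off the net, rotate the decomposition from the nearest net point and absorb the difference into $X$. ∎

The next lemma shows that a point with small gradient is surrounded by many others. For small $v\perp x$, put $x_v=\sqrt{1-\|v\|^2}\,x+v$.

**Lemma 10.** *Uniformly in $x$ and in $v\perp x$ with $\|v\|\lesssim\delta$, we have $\langle a,V(x_v)-V(x)\rangle=o(\sqrt d)$. If also $\|J_kv\|_\infty\lesssim\delta$ for every hidden layer $k$, then*
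$$\|\nabla_{\mathbb S}f(x_v)\|\le\|\nabla_{\mathbb S}f(x)+H_f(x)v\|+o(\delta\sqrt d).$$

*Proof.* For any of our indexed families of vectors $e$ that is independent of $a$, concentration gives uniformly
$$\langle a,e\rangle\lesssim\sqrt d\,(\|e\|+1/n).\tag{6}$$
Each $\psi_k$ is conditionally Gaussian with bounded covariance, hence spread. By (2) and induction, $\|V(x_v)-V(x)\|\lesssim\delta$. Now (6) proves the first claim.

For the second, differentiate in the chart $v\mapsto x_v$ and fix a unit vector $u\perp x$. In a hidden layer, let $Z,T$ be the values of $z_k,\partial_uz_k$ at $0$. Let $Z^+,T^+$ be their values at $v$, and $\dot Z,\dot T$ their derivatives at $0$ along $v$. We claim that
$$\|Z^+-Z-\dot Z\|\lesssim\delta^2\sqrt n,\qquad\|T^+-T\|\lesssim\delta\sqrt n,\qquad\|T^+-T-\dot T\|\lesssim\delta^2\sqrt n.$$
In the first layer these follow from the formula for $x_v$. They are preserved by the maps $gW_{k+1}/\sqrt n$, so we only need to pass them through $\sigma$.

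The first passes by Taylor's formula, since $\|\dot Z\|_\infty\lesssim\delta$. The second passes by (2), since $T^+$ is spread and $\sqrt d\le\delta^2\sqrt n$. For the third, the remainder after the activation is
$$\sigma'(Z)\odot(T^+-T-\dot T)+\sigma''(Z)\odot\dot Z\odot(T^+-T)+e\odot T^+,$$
where $e=\sigma'(Z^+)-\sigma'(Z)-\sigma''(Z)\odot\dot Z$. We have $\|e\|\lesssim\delta^2\sqrt n$ and $\|e\|_\infty\le C$. Using (2) for the last term, all three terms have norm $\lesssim\delta^2\sqrt n$.

The first-order Taylor remainder of $\partial_u\Phi$ thus has norm $\lesssim\delta^2$. By (6), the gradient of $f$ in the chart at $v$ differs from $\nabla_{\mathbb S}f(x)+H_f(x)v$ by $\lesssim\delta^2\sqrt d$. The chart does not shorten tangent vectors, so the norm of this gradient bounds $\|\nabla_{\mathbb S}f(x_v)\|$. ∎

By Lemma 9, a point has few directions of ascent only if $s$ is nearly as large as the spectral edge $2\sqrt{Bp}$, or larger. We now exclude this at all approximate critical points of small or negative height.

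**Proposition 11.** *Suppose that $\rho<e^2$. There is $\varepsilon>0$ such that, for each fixed $\lambda$, the following holds with probability at least $1-e^{-cd}$. Every $x\in\mathbb S$ with*
$$f(x)\le\tau^{2/3}\sqrt d,\qquad\|\nabla_{\mathbb S}f(x)\|\le\tau^{2/3}\sqrt d\tag{7}$$
*satisfies $s(x)<(2-\varepsilon)\sqrt{Bp}$.*

*Proof.* Let $\varepsilon,\eta>0$ be small constants, and put $t_j=2-\varepsilon+j\varepsilon$ for $j\ge0$. Let $\mathcal Z_j\subset\mathbb S$ be the set where
$$\|\nabla_{\mathbb S}f\|\le(1+\varepsilon)\delta\sqrt p,\quad\langle a,V\rangle\ge(t_j-2\varepsilon)\sqrt{Bp},\quad\|V\|^2\le(1+\varepsilon)B,\quad\|Df\|^2\ge\frac A{1+\varepsilon}.$$
Write $|\mathcal Z_j|$ for its normalized measure. We show that a single violating point forces some $|\mathcal Z_j|$ to be exponentially larger than its mean.

*The mean.* Fix a point and integrate first over $G$. By (5), the gradient has law $N(0,\|Df\|^2I_p)$. The unit ball in $\mathbb R^p$ has volume $\omega_p\le(2\pi e/p)^{p/2}$. Bounding the Gaussian density by its maximum, and then using the Gaussian tail of $\langle a,V\rangle$, we get
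$$\mathbb E|\mathcal Z_j|\le\Big(\frac{e(1+\varepsilon)^3\delta^2}A\Big)^{p/2}\exp\Big(-\frac{p\,(t_j-2\varepsilon)^2}{2(1+\varepsilon)}\Big).\tag{8}$$

*The effect of a violating point.* Work on the events of Lemmas 5 and 7–10. The number $\bar f=\langle a,\bar\Phi\rangle+\beta\langle\lambda,b_L\rangle$ is conditionally Gaussian with bounded variance. So $|\bar f|\le\varepsilon\sqrt{Bp}$ with probability $1-e^{-cd}$.

Suppose that $x$ satisfies (7) and that $t=s(x)/\sqrt{Bp}$ lies in $[t_j,t_{j+1})$. Then
$$\langle a,V(x)\rangle=s(x)-f(x)+\bar f\ge(t_j-\varepsilon-o(1))\sqrt{Bp}.$$
With $H=H_f(x)$, consider the ellipsoid
$$\mathcal E=\{v\perp x:\ \|Hv\|^2+\eta^2Bp\,\|v\|^2\le\delta^2p\}.$$
It is the image of the unit ball under a linear map of norm at most $\delta/(\eta\sqrt B)$. The rows of each $J_k$ have norm $\lesssim\sqrt d$. By concentration on the ball and a union bound over the rows, at least half of $\mathcal E$ satisfies $\max_k\|J_kv\|_\infty\lesssim\delta$. For these $v$, Lemmas 7, 8 and 10 give $x_v\in\mathcal Z_j$, since $\tau^{2/3}=o(\delta)$.

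By Lemma 9,
$$\operatorname{vol}\mathcal E=\frac{\omega_p(\delta^2p)^{p/2}}{\det(H^2+\eta^2BpI)^{1/2}}=\omega_p\Big(\frac{\delta^2}B\Big)^{p/2}e^{-pU_\eta(t)+o(p)}.$$
Here we used that $\log(r^2+\eta^2)$ is Lipschitz in $r$. By interlacing, $E$ changes the log-determinant by only $O(\Lambda\operatorname{rank}E)=o(p)$. Both errors are uniform in $t$.

The map $v\mapsto x_v$ does not decrease volume, and $\mathbb S$ has area $\omega_pe^{o(p)}$. Since $U_\eta$ is 1-Lipschitz,
$$|\mathcal Z_j|\ge\Big(\frac{\delta^2}B\Big)^{p/2}\exp\big(-p\,[U_\eta(2)+(j+1)\varepsilon+o(1)]\big).\tag{9}$$

*Comparison.* By (8) and Markov's inequality, (9) has probability at most $e^{p\Sigma_j+o(p)}$, where
$$\Sigma_j=\tfrac12\log\big(e\rho(1+\varepsilon)^3\big)+U_\eta(2)+(j+1)\varepsilon-\frac{(2-3\varepsilon+j\varepsilon)^2}{2(1+\varepsilon)}.$$
As $\varepsilon,\eta\to0$,
$$\Sigma_0\to\tfrac12\log\rho+\tfrac12+\tfrac12-2=\tfrac12\log\rho-1<0.$$
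Also $\Sigma_j\le\Sigma_0-j\varepsilon/2$ when $\varepsilon\le1/9$. Summing over $j$ finishes the proof. ∎

We can now state the main result.

**Theorem 12.** *Suppose that $\rho<e^2$. There are $K,c>0$ such that the following holds for all large $n$ and all $d$ with $(\log n)^K\le d\le n/(\log n)^K$. With probability at least $1-e^{-cd}$, for every $\theta$ with*
$$\|\theta-\theta_0\|^2\le\frac d{(\log n)^K},$$
*all $M$ decision regions are $\lfloor cd\rfloor$-connected. In particular, each is nonempty, path-connected and simply connected.*

*Proof.* Apply Lemma 9 and Proposition 11 to every $\lambda$ in an $n^{-C}$-net of the unit sphere of $\mathbb R^M$. This net has $e^{o(d)}$ points.

Let $\theta\in\mathcal B$, let $\lambda$ be any unit vector, and let $x$ be a critical point of $\tilde f$ with $\tilde f(x)\le0$. Let $f$ be the initial output for the nearest $\lambda$ in the net. By Lemma 6, $x$ satisfies (7) and $\|H_{\tilde f}-H_f\|_F\lesssim\tau d$. Hence $s(x)<(2-\varepsilon)\sqrt{Bp}$.

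Put $3c_1=\nu([2-\varepsilon/4,2])$. By Lemma 9, $H_f$ has at least $2c_1p$ eigenvalues above $\frac\varepsilon2\sqrt{Bp}$. By Hoffman–Wielandt, the number of these that become nonpositive in $H_{\tilde f}$ is $\lesssim\tau^2d$, which is $o(d)$. So $H_{\tilde f}$ has at least $c_1p$ positive eigenvalues, and Lemma 4 applies. ∎

We next check the hypothesis for the activations of Section 2.2.

**Corollary 13.** *Let $\sigma$ be sigmoid, tanh, softplus, GELU or SiLU, and let $g\le1$. Then $\rho\le16/3<e^2$ for every depth $L$ and every $\beta$, so Theorem 12 applies.*

*Proof.* Put $\chi=\mathbb E_k\sigma'^2$. We verify that
$$\mathbb E_k\sigma''^2\le\tfrac{16}3\chi(1-\chi).\tag{10}$$

- For the sigmoid, this follows from $|\sigma''|\le\sigma'\le\frac14$.
- For tanh, $\sigma''^2=4\sigma^2\sigma'^2$. The factors $\sigma^2$ and $\sigma'^2$ are monotone in $|t|$ in opposite directions, so $\mathbb E_k\sigma''^2\le4\chi\,\mathbb E_k\sigma^2$. Also $\chi=\mathbb E_k(1-\sigma^2)^2\le1-\mathbb E_k\sigma^2$.
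- For the other three, $\sigma'-\frac12$ is odd and bounded by $0.7$, and $|\sigma''|\le1$. Thus $\frac14\le\chi\le\frac34$ and $\chi(1-\chi)\ge\frac3{16}$.

Since $A_{k+1}\le\chi A_k$, inequality (10) bounds the $k$-th term of $\rho$ by $\frac{16}3(A_k-A_{k+1})$. The sum telescopes, and $A_1\le1$. ∎

Theorem 12 holds on the whole ball, so it covers any training procedure that stays there, however it depends on the data and on $\theta_0$. The path-length argument of Oymak and Soltanolkotabi (2019) gives one instance.

**Corollary 14.** *Work on the event of Theorem 12. Take any $N\le n$ inputs $x_i\in\mathbb S$ with any targets, and let $\mathcal R(\theta)$ be the vector of residuals. Let $\mu>0$ be the least singular value of the initial feature matrix $(\Phi(x_1),\dots,\Phi(x_N))$. Suppose that*
$$4\|\mathcal R(\theta_0)\|^2/\mu^2<\min\{\tau^2d,\ c\mu^2n/N\}.$$
*Then gradient flow on $\frac12\|\mathcal R\|^2$, applied to all layers, converges to zero loss. All decision regions are $\lfloor cd\rfloor$-connected at every time and in the limit.*

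*Proof.* Let $R^2$ be the minimum above. Within distance $R$ of $\theta_0$, each feature vector moves by at most $CR/\sqrt n$, so the least singular value stays above $\mu/2$. The gradient with respect to $W_L$ alone then gives $\|\dot\theta\|\ge\mu\|\mathcal R\|/2$. Hence
$$\frac d{dt}\|\mathcal R\|=-\frac{\|\dot\theta\|^2}{\|\mathcal R\|}\le-\frac\mu2\|\dot\theta\|\le-\frac{\mu^2}4\|\mathcal R\|.$$
The trajectory has length at most $2\|\mathcal R(\theta_0)\|/\mu<R$. It therefore stays in $\mathcal B$, and the residual tends to zero. ∎

When $\mu$ and the individual residuals are of order one, this allows $\min\{d,\sqrt n\}$ arbitrarily labeled examples, up to logarithmic factors.

We end with two converses. The first shows that the radius in Theorem 12 cannot be substantially enlarged.

**Proposition 15.** *Under (1), with probability at least $1-e^{-cd}$, each class $m$ admits a parameter $\theta$ with $\|\theta-\theta_0\|\lesssim\sqrt d$ for which $C_m$ is disconnected.*

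*Proof.* Fix $x_0\in\mathbb S$. Let $\Phi_t$ be the average of $\Phi$ over the parallel $P_t=\{x\in\mathbb S:\langle x,x_0\rangle=t\}$. By Lemma 7 and concentration on $P_t$,
$$\langle\Phi_t,\Phi(x)\rangle=\xi(tt')+o(1)\qquad\text{for all }x\in P_{t'}.\tag{11}$$
The matrix $\xi(tt')$ with $t,t'\in\{1,\frac23,\frac13\}$ is positive definite, because $\xi$ has infinitely many positive coefficients. So some bounded combination $e$ of these three averages has $\langle e,\Phi\rangle\ge1$ on $P_1\cup P_{1/3}$ and $\langle e,\Phi\rangle\le-1$ on $P_{2/3}$.

All initial outputs are $\lesssim\sqrt d$ uniformly. Add $\Lambda^C\sqrt d\,e$ to row $m$ of $W_L$. Then $C_m$ contains $P_1$ and $P_{1/3}$ but misses $P_{2/3}$, which separates them. ∎

The second converse shows that some bound on roughness is needed. For tanh it locates the threshold at the order-to-chaos transition of Poole et al. (2016).

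**Theorem 16.** *Let $\sigma=\tanh$ and $\beta=0$. Each statement below holds under (1), for large $n$, with probability at least $1-e^{-cd}$, simultaneously for all $\theta\in\mathcal B$.*

*i) If $g\le1$, then at every fixed depth all decision regions are $\lfloor cd\rfloor$-connected.*

*ii) If $g>1$, then at every fixed depth $L\ge L_0(g,M)$ each decision region has at least $e^d$ connected components.*

*Proof.* Part i) is contained in Corollary 13. In the proof of ii), constants are independent of $L$, and $o(1)$ refers to $n\to\infty$ at fixed $L$.

*The kernel.* The map $q_k\mapsto q_{k+1}$ is increasing and bounded, with slope $g^2>1$ at zero. So the $q_k$ stay in a compact subset of $(0,\infty)$. The normalized kernels $\Gamma_k=\xi_k/q_k$ satisfy $\Gamma_{k+1}=\kappa_k\circ\Gamma_k$, where $\kappa_k$ is an odd power series whose coefficients form a probability distribution. By compactness, this distribution gives mass at least $c$ to degrees three and above, and $\kappa_k'(1),\kappa_k''(1)\le C$. Therefore
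$$|\kappa_k(t)|\le|t|\big(1-c(1-t^2)\big),\qquad\kappa_k'(1)\ge1+c.$$
It follows that $\Gamma_L\to0$ uniformly on compact subsets of $(-1,1)$, and that $\alpha_k=\Gamma_k'(1)=A_k/q_k$ tends to infinity. The identity
$$\frac{\Gamma_{k+1}''(1)}{\alpha_{k+1}^2}=\frac{\kappa_k''(1)}{\kappa_k'(1)^2}+\frac1{\kappa_k'(1)}\,\frac{\Gamma_k''(1)}{\alpha_k^2}$$
gives $\Gamma_k''(1)\le C_0\alpha_k^2$ for some $C_0\ge2$.

Put $t=1-1/(C_0\alpha_{L-1})$. By Taylor's formula, $r=\Gamma_{L-1}(t)$ lies in $[1-1/C_0,\,1-1/(2C_0)]$. Jensen's inequality gives $\Gamma_{L-1}(t^2)\ge r^2$. Its strict form and compactness then give
$$\Gamma_L(t^2)-\Gamma_L(t)^2\ge\kappa_{L-1}(r^2)-\kappa_{L-1}(r)^2\ge c.\tag{12}$$

*One cap.* Condition on hidden layers that satisfy Lemma 7. Consider a cap $\{x:\langle x,x_j\rangle\ge t\}$. By (11) and (12), a combination $e_j$ of $\Phi(x_j)$ and the average of $\Phi$ over the rim satisfies
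$$\langle e_j,\Phi(x_j)\rangle\ge1,\qquad\langle e_j,\Phi\rangle\le-1\text{ on the rim},\qquad\|e_j\|\le C_1,$$
and its coefficients are bounded.

The cap has radius at most $C/\sqrt{\alpha_L}$, and $\Phi$ is $C\sqrt{\alpha_L}$-Lipschitz by Lemma 7. By Sudakov–Fernique, the supremum of $\|z_L\|_\infty$ over the cap has mean at most $C\sqrt d$.

Fix a class $m$. Let $Y_j$ be the minimum, over $m'\ne m$, of $z_{L,m}-z_{L,m'}$ at the center and of $z_{L,m'}-z_{L,m}$ on the rim. If $Y_j>0$, the cap contains a whole component of $C_m$. For a large constant $T$, adding $T\sqrt d\,e_j$ to row $m$ of $W_L$ makes $Y_j\ge\sqrt d$ with probability at least $\frac12$.

*Many caps.* Take $2\lceil e^d\rceil$ groups of $N=\lceil e^{C_1^2T^2d}\rceil$ centers each. By a volume argument, the centers can be chosen so that $|\langle x_i,x_j\rangle|\le1-c$ for all distinct pairs. As $L\to\infty$ the caps shrink and $\Gamma_L\to0$. So for large $L$ the caps are disjoint, and for large $n$ we have $|\langle e_i,e_j\rangle|\le\varepsilon_L$, where $\varepsilon_L\to0$.

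Fix one group and let $Y=\max_jY_j$ over that group. Let $\mathbb Q$ be the law of $W_L$ after the shift above, with $j$ uniform in the group. Then $\mathbb Q(Y\ge\sqrt d)\ge\frac12$, while
$$\mathbb E\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2=\frac1{N^2}\sum_{i,j}e^{T^2d\langle e_i,e_j\rangle}\le2e^{T^2\varepsilon_Ld}.$$
By Cauchy–Schwarz, $\mathbb P(Y\ge\sqrt d)\ge\frac18e^{-T^2\varepsilon_Ld}$.

The function $Y$ is $2g$-Lipschitz in $W_L$. For large $L$, concentration therefore forces $\mathbb EY\ge\frac34\sqrt d$. It then gives $Y\ge\frac12\sqrt d$ with probability $1-e^{-cd}$. By Markov's inequality, at least half of the groups satisfy this with probability $1-2e^{-cd}$. Each of those groups supplies a component of $C_m$. By Lemma 5 the outputs change by $o(\sqrt d)$ within $\mathcal B$, so each of the successful caps contains a component for every $\theta\in\mathcal B$. ∎

## 4 Conclusion

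Earlier guarantees obtained connected decision regions by restricting the width. We have shown that wide networks with the usual smooth activations also have them in high dimension, and that the regions have no holes up to a dimension proportional to $d$. This holds at the standard initialization and persists until the weights have moved a distance of about $\sqrt d$. For tanh networks without biases, it holds at all depths exactly when the gain is at most one.

The results concern normalized inputs, fixed depth, and weights near the initialization. They do not cover ReLU or ELU, and we do not claim that the constant $e^2$ is optimal. The exact threshold at a given depth remains open.

## References

Allen-Zhu, Z., Li, Y., and Song, Z. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

Anderson, G. W., Guionnet, A., and Zeitouni, O. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

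Auffinger, A. and Ben Arous, G. Complexity of random smooth functions on the high-dimensional sphere. *Annals of Probability*, 41:4214–4247, 2013.

Bai, Z. D. and Yin, Y. Q. Convergence to the semicircle law. *Annals of Probability*, 16:863–875, 1988.

Beise, H.-P., Dias Da Cruz, S., and Schröder, U. On decision regions of narrow deep neural networks. *Neural Networks*, 140:121–129, 2021.

Bianchini, M. and Scarselli, F. On the complexity of neural network classifiers: A comparison between shallow and deep architectures. *IEEE Transactions on Neural Networks and Learning Systems*, 25:1553–1565, 2014.

Bray, A. J. and Dean, D. S. Statistics of critical points of Gaussian fields on large-dimensional spaces. *Physical Review Letters*, 98, 2007.

Daniely, A., Frostig, R., and Singer, Y. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

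Fawzi, A., Moosavi-Dezfooli, S.-M., Frossard, P., and Soatto, S. Empirical study of the topology and geometry of deep networks. *CVPR*, 2018.

Gharesifard, B. On the topology of neural network superlevel sets. arXiv:2603.02973, 2026.

Huang, B. and Sellke, M. Strong topological trivialization of multi-species spherical spin glasses. arXiv preprint, 2023.

Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

Le, T. and Phung, D. When can neural networks learn connected decision regions? arXiv:1901.08710, 2019.

Milnor, J. *Morse Theory*. Princeton University Press, 1963.

Nguyen, Q., Mukkamala, M. C., and Hein, M. Neural networks should be wide enough to learn disconnected decision regions. *ICML*, 2018.

Oymak, S. and Soltanolkotabi, M. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019.

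Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J., and Ganguli, S. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

Ren, J. and Lim, L.-H. Low-dimensional topology of deep neural networks. *ICML*, 2026. arXiv:2606.31856.

Subag, E. Following the ground states of full-RSB spherical spin glasses. *Communications on Pure and Applied Mathematics*, 74, 2021.

Swaminathan, A. and Akgün, M. Empirical evidence for simply connected decision regions in image classifiers. arXiv:2605.06380, 2026.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Vrabel, J., Shem-Ur, O., Oz, Y., and Krueger, D. Input space mode connectivity in deep neural networks. arXiv:2409.05800, 2024.
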